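# How Many Least-Squares Problems Does Convex Learning Take? The Rate $B/R^{5/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for distributed optimization reduce a convex objective to a short sequence of least-squares problems. We determine how short this sequence can be when the objective is the empirical risk of a linear predictor with features of norm at most one. For all convex 1-Lipschitz losses, we give a deterministic algorithm that solves $R$ weighted ridge regressions and comes within $\tilde O(B/R^{5/2})$ of the best risk at norm $B$, whatever the dimension and sample size. The best earlier guarantee of this kind that we know of is $\tilde O(B/R^{3/2})$. We prove that the new rate is optimal, up to logarithms, among deterministic algorithms that access high-dimensional features only through such solves. For logistic regression with a minimizer of norm at most $B$, the complexity in this model is $\tilde\Theta(\min\{(B/\epsilon)^{2/5},B^{2/3}\})$ for large $B$ and small $\epsilon$. In particular, constant accuracy takes about $B^{2/5}$ solves, whereas known methods based on quasi-self-concordance of the loss take $B^{2/3}$ or more.

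## 1 Introduction

Least-squares problems are unusually easy to distribute. Given enough local work, a single round of averaging solves them accurately (Woodworth et al., 2020). Bullins et al. (2021) built their method FEDSN on this fact. It replaces a quasi-self-concordant objective, such as logistic regression, by a sequence of regularized quadratics and spends one round of communication on each. Its round complexity is therefore governed by the length of the sequence, which is about $B$ when the features have unit norm and the minimizer has norm $B$. Ball acceleration (Carmon et al., 2020) shortens the sequence to about $B^{2/3}$.

This paper asks for the limit of the approach. We consider objectives

$$F(x)=\frac1N\sum_{i=1}^N \ell_i(\langle a_i,x\rangle), \tag{1}$$

for which every regularized Newton step is a weighted ridge regression on the features $a_i$. We let an algorithm choose the weights, responses and ridge term freely, and we count its solves.

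**Table 1.** Solves needed for error $\epsilon$ when $\|a_i\|\le1$ and a minimizer has norm at most $B$. Constants and logarithms are omitted. In the Lipschitz column, earlier methods are applied after smoothing the loss at scale $\epsilon$.

| Algorithm | Lipschitz losses | Logistic loss | Reference |
|---|---|---|---|
| Accelerated gradient | $B/\epsilon$ | $B/\sqrt\epsilon$ | Nesterov (2005) |
| Trust-region Newton (outer loop of FEDSN) | $B/\epsilon$ | $B$ | Karimireddy et al. (2018); Bullins et al. (2021) |
| Accelerated Newton | $(B/\epsilon)^{6/7}$ | $(B^3/\epsilon)^{2/7}$ | Monteiro and Svaiter (2013) |
| Ball acceleration | $(B/\epsilon)^{2/3}$ | $B^{2/3}$ | Carmon et al. (2020) |
| RMN | $(B/\epsilon)^{2/5}$ | $(B/\epsilon)^{2/5}$ | Theorem 3 |
| Deterministic lower bound | $(B/\epsilon)^{2/5}$ | $\min\{(B/\epsilon)^{2/5},B^{2/3}\}$ | Theorem 4 |

### Quasi-self-concordance and Newton's method

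A convex function $\Phi$ is $\alpha$-quasi-self-concordant, or $\alpha$-QSC (Bach, 2010), if

$$|\nabla^3\Phi(x)[v,u,u]|\le\alpha\|v\|\,\nabla^2\Phi(x)[u,u]\qquad\text{for all }x,u,v. \tag{2}$$

Its Hessian then changes by at most a constant factor over distances of order $1/\alpha$. The trust-region and ball methods in Table 1 take this radius from the loss. It is $1$ for the logistic loss and $\epsilon$ for a smoothed hinge loss.

We instead construct subproblems whose radius is about $B/\sqrt R$, even when the loss is not differentiable. We also show that consecutive subproblems have solutions about one radius apart on average. Each subproblem therefore costs polylogarithmically many solves on average.

### Our results

Our method, REWEIGHTED-MULTIPLIER-NEWTON (RMN), reaches error $\epsilon$ with $\tilde O((B/\epsilon)^{2/5})$ solves for every convex 1-Lipschitz loss and features in the unit ball (Theorem 3). With ridge parameter $\mu$, the count is $\tilde O((\mu\epsilon)^{-1/5})$. This covers logistic regression, soft-margin support vector machines and quantile regression.

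Theorem 4 gives a matching lower bound for deterministic algorithms, in dimension polynomial in $R$. For logistic regression the two theorems reveal two regimes, up to logarithms. The optimal error is $\min\{1,B/R^{5/2}\}$ until $R\approx B^{2/3}$, after which the linear convergence of ball acceleration takes over.

We also give a distributed implementation with $\tilde O((B/\epsilon)^{2/5})$ rounds (Corollary 1). It assumes exact aggregation over a stored data set and a server that can sample examples. We make no claim for the purely stochastic oracle model of Bullins et al. (2021).

### Comparison with previous methods

For linear programming and $\ell_1$ regression, interior point methods use about $\sqrt N$ or $\sqrt d$ solves (Renegar, 1988; Lee and Sidford, 2019). For approximate $\ell_1$ or $\ell_\infty$ regression, reweighting methods obtain cube-root dependence on the problem size (Christiano et al., 2011; Ene and Vladu, 2019; Jambulapati et al., 2022). Like these methods, we use weights other than the second derivatives of the loss. Our bounds, however, depend on neither $N$ nor $d$.

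For hard-margin classification, where the objective is a maximum over examples, the deterministic matrix-vector complexity has exponent $2/3$ (Kornowski and Shamir, 2025; Karmarkar et al., 2026a). Karmarkar et al. (2026b) apply ball acceleration to that problem. Carmon et al. (2020) prove that $2/3$ is the optimal exponent for oracles that reveal the objective on a small ball. Their lower bound does not apply to RMN, which modifies the loss of each example separately.

Several ingredients of RMN are classical. It uses the method of multipliers (Rockafellar, 1976), accelerated as in Güler (1992) and Monteiro and Svaiter (2013). Its penalty is the hyperbolic entropy of Ghai et al. (2020). Its inner solver follows a decreasing ridge path, as in Marteau-Ferey et al. (2019), with a gradient-norm analysis related to Doikov (2023). The new elements are a pairing of penalty and dual metric that enlarges the QSC radius, an amortized bound on primal movement, and a scheme for learning the metric.

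The lower bound is a resisting-oracle argument in the tradition of Nemirovsky (1992). It uses a reweighting lemma of Cohen et al. (2015).

## 2 Preliminaries

Let $A\in\mathbb R^{N\times d}$ have rows $a_i$. Unmarked norms are Euclidean, and $\tilde O$, $\tilde\Theta$ hide polylogarithmic factors.

**Assumption 1.** For every $i$:

(a) $\|a_i\|\le1$.

(b) $\ell_i:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.

Logistic regression has $\ell_i(v)=\log(1+e^{-v})$, with the labels absorbed into the features.

**Assumption 2.** The algorithm knows $N$, $d$ and the losses, and accesses $A$ only through *solves*. A solve takes $w\in\mathbb R^N_{\ge0}$, $y\in\mathbb R^N$, $\lambda>0$ and $g\in\mathbb R^d$, and returns

$$x=(A^\top\mathrm{diag}(w)A+\lambda I)^{-1}(A^\top y+g)\qquad\text{and}\qquad Ax .$$

Computation that does not involve $A$ is not counted.

Taking $w=0$ gives products with $A$ and $A^\top$. Thus a gradient, Hessian-vector product or regularized Newton step for any smooth objective of the form (1) costs $O(1)$ solves.

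Because our bounds do not depend on $N$, we may split each example into many copies. This reduces all losses to the absolute loss.

**Lemma 1.** *Under Assumption 1, for every $\rho>0$ there is a finitely supported distribution over pairs $(i,\tau)\in[N]\times[-1,1]$, determined by the losses and $\rho$, with the following property. Writing $a=a_i$, every $\epsilon$-minimizer of*

$$P(x)=\mathbb E\,|\langle a,x\rangle-\tau|+\tfrac12\|x\|^2 \tag{3}$$

*is an $(\epsilon+\rho)$-minimizer of $F+\frac12\|\cdot\|^2$.*

The proof is in Appendix A. From now on $\mathbb E$ denotes this finite weighted sum. Vectors indexed by pairs are multiplied and divided entrywise. A weighted ridge regression over pairs is a single solve, since the weights of pairs with the same $i$ can be added.

Define

$$p(x)=\langle a,x\rangle-\tau,\qquad \mathcal L(x,u)=\mathbb E[u\,p(x)]+\tfrac12\|x\|^2 ,$$

so that $P(x)=\max_{\|u\|_\infty\le1}\mathcal L(x,u)$. Let $(x^*,u^*)$ be a saddle point, and put $P^*=P(x^*)$ and $p^*=p(x^*)$. Then $\|x^*\|\le1$, $\|p^*\|_\infty\le2$ and $0\le P^*\le1$. Also, $\mathcal L(x,u^*)\ge P^*$ for all $x$.

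## 3 Main results

We describe RMN for the normalized problem (3), starting from its outer loop. Proofs are in the appendix. Its only parameter is an integer $T\ge2$, from which we set

$$\Lambda=\log(5T^5)>5,\qquad \delta=\frac1{200\Lambda}.$$

> **Algorithm 1** RMN$(T)$
>
> 1. Set $m^0=0$.
> 2. For $k=0,\dots,\lfloor5\log_2T\rfloor$, compute $(\bar x^k,m^{k+1})=\text{DUAL-PHASE}(2^{-k},m^k)$.
> 3. **Return** $\hat x=\sum_k2^k\bar x^k\big/\sum_k2^k$.

A phase receives an accuracy level $\beta\in[T^{-5},1]$ and an estimate $m$ of $u^*$ with entries in $(-1,1)$. It assigns each pair the weight $c=1-m^2$ and the modified loss

$$h(p)=f(p)+\delta c\,\psi(p),$$

where

$$f(p)=\max_{|u|<1}\{up-\beta b(u)\},\qquad b(u)=-\log(1-u^2),\qquad \psi(p)=\int_0^p\operatorname{arsinh}(v/\beta)\,dv .$$

The derivative $h'$ is an increasing bijection of $\mathbb R$ with $h''>0$, so the conjugate $h^*$ is finite and smooth. The phase runs an accelerated proximal point method on the dual objective

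$$G(q)=\mathbb E[h^*(q)+q\tau]+\tfrac12\|\mathbb E[qa]\|^2$$

in the metric $\mathbb E[q^2/c]$. Its step parameters are

$$S_0=0,\qquad S_t=(1-1/T)^{-(t-1)},\qquad \gamma_t=S_t-S_{t-1},\qquad \eta_t=S_t/\gamma_t^2\qquad(t\ge1).$$

It stops at the first index $J$ with $S_J\ge100/\beta$. The proximal step with center $y_t$ is computed by minimizing

$$\Phi_t(x)=\mathbb E\,g_t(p(x))+\tfrac12\|x\|^2,\qquad g_t(s)=\max_q\Big\{qs-h^*(q)-\frac{\eta_t}{2c}(q-y_t)^2\Big\}.$$

> **Algorithm 2** DUAL-PHASE$(\beta,m)$
>
> 1. Set $q_0=z_0=m$, $\ \tilde x_0=0$ and $\zeta=\beta/200$.
> 2. For $t=1,\dots,J$:
>    - $y_t=(S_{t-1}q_{t-1}+\gamma_tz_{t-1})/S_t$
>    - $\tilde x_t=\text{PATH-NEWTON}(\Phi_t,\tilde x_{t-1},2/(\delta\eta_t),\zeta)$, so that $\|\nabla\Phi_t(\tilde x_t)\|\le\zeta$
>    - $q_t=g_t'(p(\tilde x_t))$ and $x_t=-\mathbb E[q_ta]$
>    - $\pi_t=(h^*)'(q_t)$ and $m_t=f'(\pi_t)$
>    - $z_t=z_{t-1}-\gamma_tc\,(\pi_t-p(x_t))$
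> 3. **Return** $\bar x=\frac1{S_J}\sum_{t=1}^J\gamma_tx_t$ and $m^+=\frac1T\sum_{t=J-T+1}^Jm_t$.

The same weight $c$ appears in the penalty and in the metric. As a result it cancels from the QSC parameter.

**Lemma 2.** *We have $0<g_t''\le1/\eta_t$, and $\Phi_t$ is $\alpha_t$-QSC with $\alpha_t=2/(\delta\eta_t)$.*

The weights must meet two competing requirements. Large weights make the penalty distort the problem, and small weights make the dual optimum distant. We measure these effects by

$$\Gamma(m)=\mathbb E\big[|p^*|-mp^*\big],\qquad U(m,u)=\mathbb E\,\frac{(u-m)^2}{1-m^2}.$$

Both are nonnegative and convex in $m$. Let $\mathcal U=\{u:\|u\|_\infty\le1-T^{-5}\}$ and $u^\circ=(1-T^{-5})u^*$.

**Definition 1.** The vector $m$ is *$\beta$-centered* if $\Gamma(m)\le20\Lambda\beta$ and $U(m,u^\circ)\le20\Lambda$.

The next theorem, proved in Appendix B, shows that a phase improves the weights, makes progress on the objective, and moves the primal point little.

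**Theorem 1.** *Let $\beta\in[T^{-5},1]$ and let $m$ be $\beta$-centered. Then Algorithm 2 satisfies:*

*(i) $m^+$ is $(\beta/2)$-centered.*

*(ii) For all $u\in\mathcal U$,*
$$\mathcal L(\bar x,u)-P^*\le\beta\big(\tfrac16U(m,u)-\tfrac16U(m^+,u)+2\Lambda\big).$$

*(iii) $\|x_1\|^2=O(\Lambda)$ and $\sum_{t=2}^JS_t\|x_t-x_{t-1}\|^2\le2400\Lambda$.*

We still need a solver whose cost adapts to the quality of its warm start.

> **Algorithm 3** PATH-NEWTON$(\Phi,x_0,\alpha,\zeta)$
>
> Write $\Phi^\nu=\Phi+\frac{\nu-1}2\|\cdot-x_0\|^2$.
>
> 1. Set $x=x_0$ and $\nu=\max\{1,2\alpha\|\nabla\Phi(x_0)\|\}$.
> 2. While $\|\nabla\Phi(x)\|>\zeta$:
>    - Find $\Delta$ with $\|\nabla^2\Phi^\nu(x)\Delta+\nabla\Phi^\nu(x)\|\le\frac1{10}\|\nabla\Phi^\nu(x)\|$.
>    - Set $x\leftarrow x+\Delta$.
>    - Set $\theta=1/(1+4\alpha\|x-x_0\|)$ and $\nu\leftarrow\max\{1,\nu/(1+\theta)\}$.
> 3. **Return** $x$.

**Theorem 2.** *Let $\Phi$ be smooth, 1-strongly convex and $\alpha$-QSC, with minimizer at distance $D$ from $x_0$. The number of iterations of Algorithm 3 is*

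$$O\Big((1+\alpha D)\log\big(2+\alpha\|\nabla\Phi(x_0)\|\big)+\log\big(2+\tfrac1{\alpha\zeta}\big)\Big).$$

The proof is in Appendix C.

These results explain the exponent. Ignore logarithms and consider the last $T$ steps of a phase. By Lemma 2, the QSC radius is about $\beta T^2$. By Theorem 1(iii), the primal point travels a total distance of about $\sqrt{\beta T}$. This distance is at most $T$ radii as long as $\beta\ge T^{-5}$. Appendix D turns this calculation into our main theorem.

**Theorem 3.** *Under Assumptions 1 and 2, the following can be found deterministically.*

*(a) For $\mu,\epsilon>0$ with $\mu\epsilon\le\frac12$, an $\epsilon$-minimizer of $F+\frac\mu2\|\cdot\|^2$, using $O\big((\mu\epsilon)^{-1/5}\log^4\frac1{\mu\epsilon}\big)$ solves.*

*(b) For $0<\epsilon\le B/2$, a point $\hat x\in\mathbb R^d$ with $F(\hat x)\le\min_{\|x\|\le B}F(x)+\epsilon$, using $O\big((B/\epsilon)^{2/5}\log^4\frac B\epsilon\big)$ solves.*

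The linear systems in RMN have condition number $O(T^3)$ and need only a constant relative residual. They can therefore be distributed by preconditioning with a subsample, as in Zhang and Xiao (2015).

**Corollary 1.** *Let Assumption 1 hold, and let the examples be partitioned arbitrarily among machines. Suppose that in each round a server broadcasts $O(1)$ vectors in $\mathbb R^d$, receives $O(1)$ exact sums of vectors computed by the machines, and may draw $K$ uniformly random examples. Then the guarantee of Theorem 3(b) is attained with probability at least $0.99$ in $\tilde O((B/\epsilon)^{2/5})$ rounds, with $K=\tilde O((B/\epsilon)^{6/5}\log 2d)$.*

The server sees $\tilde O((B/\epsilon)^{8/5}\log 2d)$ examples in total. For comparison, the standard guarantee for stochastic gradient descent on the server alone requires order $(B/\epsilon)^2$.

### Comparison with lower bounds

No deterministic choice of least-squares problems improves the exponent. We prove this in Appendix E.

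**Theorem 4.** *There is a constant $c_0>0$ such that the following holds for all $B>0$, all integers $R\ge1$, and every deterministic algorithm that makes at most $R$ solves under Assumption 2. In each part, the instance satisfies Assumption 1, has $N,d=O(R^3)$, and has a minimizer of norm at most $B$.*

*(a) There is an instance with a hinge loss $(\gamma-v)_+$ on which the output satisfies*
$$F(\hat x)-\min F\ge c_0B/R^{5/2}.$$

*(b) If $R^{3/2}\log(2R)\le c_0B$, there is a logistic regression instance on which*

$$F(\hat x)-\min F\ge c_0\min\Big\{1,\frac B{R^{5/2}\log(2R)}\Big\}.$$

For higher accuracy we use Carmon et al. (2020, Theorems 6 and 9 and Lemma 11, in the Euclidean norm). Applied to the logistic objective plus $\epsilon\|x\|^2/(2B^2)$, which is 1-QSC, their method finds an $\epsilon$-minimizer of $F$ with $B^{2/3}\,\mathrm{polylog}(B/\epsilon)$ gradients and regularized Newton systems. Combining this with Theorems 3(b) and 4(b) gives the complexity of logistic regression.

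**Corollary 2.** *Let $B$ exceed a universal constant and let $0<\epsilon<c_0$. Consider logistic regression with $\|a_i\|\le1$, a minimizer of norm at most $B$, and unrestricted $N$ and $d$. Under Assumption 2, the optimal deterministic number of solves is*

$$\min\{(B/\epsilon)^{2/5},\,B^{2/3}\},$$

*up to factors polylogarithmic in $B/\epsilon$.*

## 4 Future work

Our lower bound uses an adaptive adversary, so the randomized complexity remains open. The bound also concerns solves, and it does not show that the round count in Corollary 1 is optimal. On the algorithmic side, Lemma 1 is specific to scalar predictions, and multiclass losses would need a different argument. It would also be useful to analyze RMN with sampled gradients and to test it empirically.

## References

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 2010.

B. Bullins, K. K. Patel, O. Shamir, N. Srebro, and B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. *NeurIPS*, 2021.

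Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020. arXiv:2003.08078.

P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv preprint, 2023.

A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. *ICML*, 2019.

U. Ghai, E. Hazan, and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 1992.

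A. Jambulapati, Y. P. Liu, and A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. *STOC*, 2022.

S. P. Karimireddy, S. U. Stich, and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413, 2018.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.

I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria. *COLT*, 2025.

Y. T. Lee and A. Sidford. Solving linear programs with sqrt(rank) linear system solves. arXiv:1910.08033, 2019.

U. Marteau-Ferey, F. Bach, and A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. *NeurIPS*, 2019.

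R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

A. Nemirovsky. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

J. Renegar. A polynomial-time algorithm, based on Newton's method, for linear programming. *Mathematical Programming*, 1988.

R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1976.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

B. Woodworth, K. K. Patel, S. Stich, Z. Dai, B. Bullins, B. McMahan, O. Shamir, and N. Srebro. Is local SGD better than minibatch SGD? *ICML*, 2020.

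Y. Zhang and L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. *ICML*, 2015.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Interpolate $\ell_i$ linearly on a grid of $[-1,1]$ with mesh at most $\rho$. Extend it with slope $-1$ on the left and $+1$ on the right. The resulting function $\hat\ell_i$ is convex. It satisfies $\hat\ell_i\ge\ell_i$ everywhere and $\hat\ell_i\le\ell_i+\rho$ on $[-1,1]$.

The jumps in its slope sum to $2$. Hence $\hat\ell_i(v)$ equals a constant plus $\sum_\tau\nu_{i\tau}|v-\tau|$, for a probability vector $(\nu_{i\tau})_\tau$ on the grid. Give the pair $(i,\tau)$ probability $\nu_{i\tau}/N$, and discard pairs of probability zero.

After adding a constant, $P$ dominates $F+\frac12\|\cdot\|^2$ everywhere and exceeds it by at most $\rho$ on the unit ball. That ball contains the minimizer of $F+\frac12\|\cdot\|^2$, because $F$ is 1-Lipschitz. The claim follows. ∎

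**Proof of Lemma 2.** Fix a pair and drop the index $t$. With $\kappa=\sqrt{\beta^2+\pi^2}$, direct calculation gives

$$f'(\pi)=\frac{\pi}{\beta+\kappa},\qquad h''(\pi)=\frac1\kappa\Big(\frac\beta{\beta+\kappa}+\delta c\Big).$$

Let $\omega=1/h''$. Then $\omega\le\kappa/(\delta c)$ and $0\le d\log\omega/d\kappa\le2/\kappa$. Since $|d\kappa/d\pi|\le1$, we obtain $|\omega'(\pi)|\le2/(\delta c)$.

Put $q=g'(s)$ and $\pi=(h^*)'(q)$. The optimality condition in the definition of $g$ is

$$s=\pi+\eta(q-y)/c,\qquad q=h'(\pi). \tag{4}$$

It follows that $0<d\pi/ds\le1$ and $g''(s)=1/(\omega(\pi)+\eta/c)\le c/\eta\le1/\eta$. Differentiating once more,

$$\frac{|g'''(s)|}{g''(s)}=|\omega'(\pi)|\,\frac{d\pi}{ds}\,g''(s)\le\frac2{\delta c}\cdot\frac c\eta=\frac2{\delta\eta}.$$

Finally, $\nabla^3\Phi[v,u,u]=\mathbb E[g'''\langle a,v\rangle\langle a,u\rangle^2]$ and $\|a\|\le1$, which gives (2). ∎

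## B Proof of Theorem 1

We first record some properties of the step parameters. We have $S_1=\gamma_1=\eta_1=1$. For $t\ge2$,

$$\gamma_t=S_t/T,\qquad \eta_t=T^2/S_t,\qquad S_t\le2S_{t-1}.$$

Since $(1-1/T)^{T-1}\ge1/3$, we also have

$$J>T,\qquad \frac{100}\beta\le S_J\le\frac{200}\beta,\qquad S_t\ge\frac{S_J}3\ \text{ and }\ \frac{\gamma_t}{S_J}\ge\frac1{3T}\quad\text{for }J-T<t\le J. \tag{5}$$

Fix $u\in\mathcal U$.

**Step 1: acceleration, with the primal movement retained.** For the inner product $(v,v')\mapsto\mathbb E[vv']$, the gradient of $G$ at $q_t$ is $r_t=\pi_t-p(x_t)$. Also $\nabla\Phi_t(\tilde x_t)=\tilde x_t-x_t$. By (4), the error

$$e_t:=r_t+\eta_t(q_t-y_t)/c=p(\tilde x_t)-p(x_t)$$

has entries bounded by $\zeta$. Using $S_t/\eta_t=\gamma_t^2$ and $c\le1$,

$$S_t\,\mathbb E[r_t(y_t-q_t)]=\gamma_t^2\,\mathbb E[c\,r_t(r_t-e_t)]\ge\frac{\gamma_t^2}2\big(\mathbb E[cr_t^2]-\zeta^2\big). \tag{6}$$

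We bound the left side from above through the decomposition

$$S_t(y_t-q_t)=S_{t-1}(q_{t-1}-q_t)+\gamma_t(u-q_t)+\gamma_t(z_{t-1}-u).$$

Set $x_0=-\mathbb E[q_0a]$. The function $G$ is a convex function plus $\frac12\|\mathbb E[qa]\|^2$, so

$$\mathbb E[r_t(q_{t-1}-q_t)]\le G(q_{t-1})-G(q_t)-\tfrac12\|x_t-x_{t-1}\|^2 .$$

With $Z_t=\frac12\mathbb E[(z_t-u)^2/c]$, the update of $z_t$ gives

$$\gamma_t\,\mathbb E[r_t(z_{t-1}-u)]=Z_{t-1}-Z_t+\frac{\gamma_t^2}2\mathbb E[cr_t^2].$$

Substitute these into (6) and sum over steps. Since $Z_0=U(m,u)/2$ and $\zeta^2\sum_s\gamma_s^2\le\zeta^2S_J^2\le1$, we find for $1\le t\le J$ that

$$S_tG(q_t)+\sum_{s\le t}\frac{S_{s-1}}2\|x_s-x_{s-1}\|^2\le\sum_{s\le t}\gamma_s\Big(G(q_s)+\mathbb E[r_s(u-q_s)]\Big)+\frac{U(m,u)+1}2. \tag{7}$$

**Step 2: an upper bound on the linearizations.** We have $h^*(q_s)=q_s\pi_s-h(\pi_s)$ and $\mathbb E[q_sp(x_s)]=-\|x_s\|^2-\mathbb E[q_s\tau]$. Therefore

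$$G(q_s)+\mathbb E[r_s(u-q_s)]=-\mathcal L(x_s,u)-\mathbb E[h(\pi_s)-u\pi_s].$$

By the definition of $f$, we have $\pi_s=\beta b'(m_s)$ and $f(\pi_s)=m_s\pi_s-\beta b(m_s)$. Let $\chi(v)=v-1-\log v$. Since $h\ge f$, entrywise

$$h(\pi_s)-u\pi_s\ge\beta\Big[\chi\Big(\frac{1+u}{1+m_s}\Big)+\chi\Big(\frac{1-u}{1-m_s}\Big)-b(u)\Big].$$

Now $\chi(v)\ge v/2-1$, and $b(u)\le\Lambda$ on $\mathcal U$. Moreover,

$$\frac{1+u}{1+m_s}+\frac{1-u}{1-m_s}=\frac{2(1-um_s)}{1-m_s^2}\ge\frac{(u-m_s)^2}{1-m_s^2}.$$

Consequently,

$$G(q_s)+\mathbb E[r_s(u-q_s)]\le-\mathcal L(x_s,u)-\frac\beta2U(m_s,u)+(\Lambda+2)\beta. \tag{8}$$

**Step 3: a lower bound on the dual value.** We have $q_t=m_t+\delta c\,\psi'(\pi_t)$. Using $b\ge0$ and convexity of $\psi$,

$$h^*(q_t)=\beta b(m_t)+\delta c\big(\pi_t\psi'(\pi_t)-\psi(\pi_t)\big)\ge(q_t-m_t)p^*-\delta c\,\psi(p^*).$$

Since $|p^*|\le2$ and $\beta\ge T^{-5}$, we have $\psi(p^*)\le|p^*|\operatorname{arsinh}(2T^5)\le\Lambda|p^*|$. In addition,

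$$c|p^*|\le2(1-|m|)|p^*|\le2(|p^*|-mp^*).$$

Hence $\delta\,\mathbb E[c\,\psi(p^*)]\le\Gamma(m)/100$. Together with $\mathbb E[q_t(p^*+\tau)]=-\langle x_t,x^*\rangle$, this gives

$$G(q_t)\ge-P^*+\Gamma(m_t)+\tfrac12\|x_t-x^*\|^2-\Gamma(m)/100. \tag{9}$$

**Step 4: conclusion.** Combining (7), (8) and (9),

$$\begin{aligned}
&\Gamma(m_t)+\tfrac12\|x_t-x^*\|^2+\sum_{s\le t}\frac{\gamma_s}{S_t}\Big(\mathcal L(x_s,u)-P^*+\frac\beta2U(m_s,u)\Big)+\sum_{s\le t}\frac{S_{s-1}}{2S_t}\|x_s-x_{s-1}\|^2\\
&\qquad\le\frac{U(m,u)+1}{2S_t}+\frac{\Gamma(m)}{100}+(\Lambda+2)\beta .
\end{aligned} \tag{10}$$

By (5) and convexity of $U(\cdot,u)$,

$$\sum_{s\le J}\frac{\gamma_s}{S_J}U(m_s,u)\ge\tfrac13U(m^+,u). \tag{11}$$

At $t=J$, the right side of (10) is at most $\beta U(m,u)/200+2\Lambda\beta$. Convexity of $\mathcal L(\cdot,u)$ and (11) then give (ii).

Next take $u=u^\circ$. For all $x$ we have $\mathcal L(x,u^\circ)\ge(1-T^{-5})\mathcal L(x,u^*)\ge P^*-\beta$. We may therefore delete the terms $\mathcal L(x_s,u^\circ)-P^*$ from (10), at the price of adding $\beta$ on the right. The remaining terms on the left are nonnegative, and their sum is at most

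$$\frac{21\Lambda}{2S_t}+2\Lambda\beta .$$

For $t>J-T$ this is at most $3\Lambda\beta$. Averaging over these $t$ gives $\Gamma(m^+)\le3\Lambda\beta$, and (11) gives $U(m^+,u^\circ)\le18\Lambda$. This proves (i).

At $t=1$ the same bound gives $\|x_1-x^*\|^2=O(\Lambda)$. At $t=J$ it gives

$$\sum_sS_{s-1}\|x_s-x_{s-1}\|^2\le6\Lambda\beta S_J\le1200\Lambda.$$

Since $S_s\le2S_{s-1}$ for $s\ge2$, part (iii) follows. ∎

## C Proof of Theorem 2

Each $\Phi^\nu$ is $\nu$-strongly convex and $\alpha$-QSC. We claim that every iteration starts with

$$\alpha\|\nabla\Phi^\nu(x)\|\le\nu/2. \tag{12}$$

This holds initially. Assume it holds at some iteration, and write $g=\nabla\Phi^\nu(x)$ and $H=\nabla^2\Phi^\nu(x)$. Then $\|H\Delta\|\le1.1\|g\|$, so

$$\alpha\|\Delta\|\le0.55,\qquad \Delta^\top H\Delta\le1.21\|g\|^2/\nu.$$

Integrating (2) shows that $\nabla^2\Phi^\nu(x+s\Delta)[\Delta,\Delta]\le e^{0.55s}\Delta^\top H\Delta$ for $s\in[0,1]$. Taylor's formula and (2) now give

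$$\|\nabla\Phi^\nu(x+\Delta)\|\le\frac{\|g\|}{10}+\alpha\,\Delta^\top H\Delta\int_0^1(1-s)e^{0.55s}ds\le\frac{\|g\|}2, \tag{13}$$

because the integral is less than $0.61$.

Let $x'$ and $\nu'$ be the updated values. Then $\nu'\le\nu\le(1+\theta)\nu'$, and

$$\alpha\|\nabla\Phi^{\nu'}(x')\|\le\frac\nu4+(\nu-\nu')\alpha\|x'-x_0\|\le\nu'\Big(\frac{1+\theta}4+\theta\alpha\|x'-x_0\|\Big)=\frac{\nu'}2.$$

This proves (12).

The minimizer of $\Phi^\nu$ is within $D$ of $x_0$, as one sees by comparing its objective value with that of the minimizer of $\Phi$. By (12), (13) and strong convexity, $x'$ is within $1/(4\alpha)$ of it. Hence $\theta\ge1/(2+4\alpha D)$.

It follows that $\nu$ reaches $1$ within $O((1+\alpha D)\log(2+\alpha\|\nabla\Phi(x_0)\|))$ iterations. At that point $\|\nabla\Phi(x)\|\le1/(2\alpha)$, and by (13) every further iteration halves the gradient norm. ∎

## D Proofs of Theorem 3 and Corollary 1

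We first show that RMN$(T)$ minimizes (3) to error $O(\Lambda^2T^{-5})$ with $O(T\Lambda^3)$ solves.

**Error.** The vector $m^0=0$ is 1-centered, since $\Gamma(0)\le2$ and $U(0,u)\le1$ on $\mathcal U$. By Theorem 1(i), every $m^k$ is $2^{-k}$-centered. Multiply Theorem 1(ii) by $2^k$ and sum over the $O(\Lambda)$ phases. The $U$ terms telescope, leaving

$$\sum_k2^k\big(\mathcal L(\bar x^k,u)-P^*\big)\le O(\Lambda^2)\qquad\text{for all }u\in\mathcal U .$$

Since $\sum_k2^k\ge T^5/2$, convexity yields

$$(1-T^{-5})P(\hat x)\le\max_{u\in\mathcal U}\mathcal L(\hat x,u)\le P^*+O(\Lambda^2T^{-5}).$$

As $P^*\le1$, the error bound follows.

**Cost.** Fix a phase, and let $D_t$ be the distance from $\tilde x_{t-1}$ to the minimizer of $\Phi_t$. The point $\tilde x_t$ is within $\zeta$ of that minimizer and within $\zeta$ of $x_t$. Hence

$$D_1\le\|x_1\|+2\zeta,\qquad D_t\le\|x_t-x_{t-1}\|+3\zeta\quad(t\ge2).$$

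By Theorem 1(iii), every $D_t$ is $O(\sqrt\Lambda)$. Also $T^{-3}/200\le\eta_t\le T^2$, and Lemma 2 gives $\|\nabla\Phi_t(\tilde x_{t-1})\|\le(1+1/\eta_t)D_t$. All logarithms in Theorem 2 are therefore $O(\Lambda)$, and step $t$ costs $O(\Lambda(1+\alpha_tD_t))$ solves.

We have $\alpha_1D_1=O(\Lambda^{3/2})$. For the other steps, use $\sum_{t=2}^JS_t\le TS_J$, the Cauchy–Schwarz inequality and Theorem 1(iii):

$$\sum_{t=2}^J\alpha_tD_t=\frac2{\delta T^2}\sum_{t=2}^JS_tD_t\le\frac2{\delta T^2}\Big(\sqrt{2400\Lambda\,TS_J}+3\zeta TS_J\Big)=O\big(1+\Lambda^{3/2}T^{-3/2}\beta^{-1/2}\big).$$

Over all phases, the values $\beta^{-1/2}$ sum to $O(T^{5/2})$. There are $O(\Lambda)$ phases with $J=O(T\Lambda)$ steps each. Thus the sum of $1+\alpha_tD_t$ over the whole run is $O(T\Lambda^2)$, and the run uses $O(T\Lambda^3)$ solves.

**Proof of Theorem 3.** For (a), replace $\ell_i(v)$ by the 1-Lipschitz loss $\mu\ell_i(v/\mu)$ and use the variable $\mu x$. This makes the ridge parameter $1$ and the target error $\mu\epsilon$. Apply Lemma 1 with $\rho=T^{-5}$, and run RMN with

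$$T=\Theta\big((\mu\epsilon)^{-1/5}\log^{2/5}(1/(\mu\epsilon))\big).$$

For (b), apply (a) with $\mu=\epsilon/B^2$ and error $\epsilon/2$. For every $x$ with $\|x\|\le B$,

$$F(\hat x)\le F(x)+\mu B^2/2+\epsilon/2=F(x)+\epsilon. \qquad∎$$

**Proof of Corollary 1.** Every quantity attached to a pair $(i,\tau)$ is determined by $a_i$, $\tau$ and the iterates in $\mathbb R^d$. Each machine can maintain these quantities for its own examples, and the server can recompute them for any example it samples. A gradient, a vector $x_t$ or a Hessian-vector product thus costs one round.

Each linear system has matrix $H=\nu I+\frac1N\sum_iw_ia_ia_i^\top$, where $\nu\ge1$ and $0\le w_i\le200T^3$ by Lemma 2. The server forms the analogous matrix $\hat H$ from $K$ fresh examples.

For uniform $i$, the matrix $H^{-1/2}(\nu I+w_ia_ia_i^\top)H^{-1/2}$ is positive semidefinite, has mean $I$, and has norm $O(T^3)$. The matrix Chernoff inequality (Tropp, 2012) gives $\frac12H\preceq\hat H\preceq\frac32H$, except with probability $2d\,e^{-\Omega(K/T^3)}$.

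On this event, the iteration $\Delta\leftarrow\Delta-\frac12\hat H^{-1}(H\Delta+g)$ contracts the residual $H\Delta+g$ by a factor $2/3$ in the $H^{-1}$-norm. The condition number of $H$ is $O(T^3)$, so $O(\Lambda)$ rounds starting from $\Delta=0$ achieve the residual required by Algorithm 3. Take $K=\Theta(T^3\log(dT))$ and apply a union bound over the $O(T\Lambda^3)$ systems. ∎

## E Proof of Theorem 4

Notation in this appendix is independent of Appendices A–D.

The instances hide a subspace $V\subseteq\mathbb R^n$ with orthogonal projector $P_V$. A *split query* consists of a positive diagonal matrix $W$ and a vector $b$. Its answer is the unique pair $(v,u)\in V\times V^\perp$ with $Wv+u=b$.

We will take $A=EP_V$, where $E$ is known and each of its rows is a multiple of a standard basis vector. Then $W_0=E^\top\mathrm{diag}(w)E$ is diagonal. To simulate a solve, take $v$ from the split query $(W_0+\lambda I,\ E^\top y+g)$ and take $u$ from the split query $(I,g)$. The solve returns $x=v+u/\lambda$ and $Ax=Ev$.

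One last query $(I,\hat x)$ produces $P_V\hat x$. It therefore suffices to resist $T=2R+1$ split queries.

**Proposition 1.** *Let $1\le s\le T$ be integers, and set*

$$n=2^{27}T^2s,\qquad D=2^{16}Ts,\qquad D'=D/s^2 .$$

*For every deterministic strategy making $T$ split queries, there are a subspace $V$ and vectors $p,q$ such that:*

*(i) $p\in V$, all entries of $p$ are at least $\frac12$, and $\|p\|\le2D\sqrt T$.*

*(ii) All entries of $q$ lie in $[\frac12,2D']$, and $q\perp v$ for every answer $(v,u)$.*

To prove it, the adversary maintains a *state* $(X,Y,p,q)$. This consists of subspaces $X\perp Y$ and vectors $p\perp Y$ and $q\perp X$. Here $X$ and $Y$ are the spans of the returned vectors $v$ and $u$, respectively. The first lemma shows that the state survives a query after a sufficiently large perturbation of $p$ and $q$. We write $\|v\|_W^2=v^\top Wv$.

**Lemma 3.** *Let $(X,Y,p,q)$ be a state with $\dim X+\dim Y\le n-3$, and let $(W,b)$ be a query. Put*

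$$L_0=WX+Y+\mathrm{span}(Wp,q,b),\qquad L=L_0+W^{-1}L_0 .$$

*Let $p'=p+\Delta p$ and $q'=q+\Delta q$, where $\Delta p,\Delta q\perp L$ and*

$$\|\Delta p\|_W\,\|\Delta q\|_{W^{-1}}\ge|\langle p,q\rangle+\langle p',q'\rangle| . \tag{14}$$

*Then there are $v,u$ with $Wv+u=b$ such that $(X+\mathbb Rv,\ Y+\mathbb Ru,\ p',\ q')$ is a state.*

*Proof.* Multiply $X,p,\Delta p,v$ by $W^{1/2}$, and multiply $Y,q,\Delta q,u,b$ by $W^{-1/2}$. This preserves inner products between the two groups. It reduces the claim to the case $W=I$, with $\Delta p$ and $\Delta q$ orthogonal to $X,Y,p,q,b$. In particular,

$$p'\perp Y,\qquad q'\perp X,\qquad \langle p',q'\rangle=\langle p,q\rangle+\langle\Delta p,\Delta q\rangle.$$

Let a bar denote projection onto $Z=(X+Y)^\perp$. Then $\langle\bar p,\bar q\rangle=\langle p,q\rangle$. For all real $k,l$, condition (14) gives

$$\|k\bar p'-l\bar q'\|^2-\|k\bar p+l\bar q\|^2=k^2\|\Delta p\|^2+l^2\|\Delta q\|^2-2kl\big(\langle p,q\rangle+\langle p',q'\rangle\big)\ge0 .$$

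Hence $k\bar p'-l\bar q'\mapsto\langle\bar b,k\bar p+l\bar q\rangle$ is a well-defined linear functional of norm at most $\|\bar b\|$. Since $\dim Z\ge3$, it can be represented by a vector $z\in Z$ with $\|z\|=\|\bar b\|$. As $\bar b\perp\Delta p,\Delta q$, this vector satisfies

$$\langle z,p'\rangle=\langle\bar b,p'\rangle,\qquad\langle z,q'\rangle=-\langle\bar b,q'\rangle .$$

Let $b_X,b_Y$ be the projections of $b$ onto $X,Y$, and set

$$v=b_X+\tfrac12(\bar b+z),\qquad u=b_Y+\tfrac12(\bar b-z).$$

Then $v+u=b$ and $v\perp u$. Also $v$ is orthogonal to $Y$ and $q'$, and $u$ is orthogonal to $X$ and $p'$. ∎

To construct the perturbations we use the coherence-reducing reweighting lemma of Cohen et al. (2015). It states that for any matrix with $r$ columns and any $\theta>0$, one can multiply at most $r/\theta$ rows by numbers in $[0,1]$ so that every leverage score is at most $\theta$. Leverage scores are the diagonal entries of the orthogonal projector onto the column space.

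**Lemma 4.** *Let $L\subseteq\mathbb R^n$ be a subspace, let $\mathcal I\subseteq[n]$, and let $\theta>0$. There is a matrix $C$ with $\|C\|_{\rm op}\le1$ such that, for all but $\dim L/\theta$ indices $j\in\mathcal I$,*

$$(I-C)e_j\perp L,\qquad \mathrm{supp}(Ce_j)\subseteq\mathcal I,\qquad\|Ce_j\|_\infty\le\theta,\qquad\|Ce_j\|^2\le\theta .$$

*Proof.* Apply the cited lemma to the rows indexed by $\mathcal I$ of a basis matrix of $L$. Let $\Omega$ be the resulting diagonal scaling, extended by zero outside $\mathcal I$. Let $\Pi$ be the orthogonal projector onto $\Omega L$, and put $C=\Omega\Pi$.

If $\Omega_{jj}=1$ and $v\in L$, then $\langle Ce_j,v\rangle=(\Pi\Omega v)_j=v_j$. The norm bounds follow from $|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}$ and $\|\Pi e_j\|^2=\Pi_{jj}$. ∎

**Proof of Proposition 1.** Note that $DT=n/2048$ and $D\ge D'\ge2^{16}$. Start with $X=Y=\{0\}$ and $p=q=\mathbf 1$. After $t$ queries we maintain a state with $\dim X,\dim Y\le t$ and

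$$p=\mathbf 1+\sigma+\xi,\qquad q=\mathbf 1+\sigma'+\xi',$$

subject to two conditions.

- The vectors $\sigma,\sigma'$ have disjoint supports. The first has $t$ nonzero entries, all equal to $D$. The second has $ts^2$ nonzero entries, all equal to $D'$.
- The errors satisfy $\|\xi\|_\infty,\|\xi'\|_\infty\le\frac12$ and $\|\xi\|^2,\|\xi'\|^2\le3Dt\le n/600$.

These conditions imply

$$0<\langle p,q\rangle\le\tfrac94n+3DT\le3n. \tag{15}$$

Consider the next query. The subspace $L$ of Lemma 3 has dimension at most $6T$. Let $\mathcal I$ consist of the indices $j$ with $|\xi_j|,|\xi'_j|\le\frac14$. Apply Lemma 4 with $\theta=24T/n$, for which $D\theta\le\frac14$. Discard the following indices:

- those outside $\mathcal I$, of which there are at most $n/16$;
- the exceptions in Lemma 4, at most $n/4$;
- those with $|(C^\top\xi)_j|>1$ or $|(C^\top\xi')_j|>1$, at most $n/300$;
- those in the supports of $\sigma$ and $\sigma'$, at most $T(s^2+1)\le2^{-26}n$.

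At least $n/2$ indices remain. Choose any $s^2+1$ of them. Let $i$ be one with the largest weight $W_{ii}$, and let $\mathcal J$ contain the others. Set

$$\Delta p=D(I-C)e_i,\qquad\Delta q=D'(I-C)\mathbf 1_{\mathcal J}.$$

Both vectors are orthogonal to $L$.

The new spikes $De_i$ and $D'\mathbf 1_{\mathcal J}$ are added to $\sigma$ and $\sigma'$. Each has $\ell_1$ norm $D$. Their images under $C$, which are subtracted from $\xi$ and $\xi'$, are therefore supported on $\mathcal I$, have entries of magnitude at most $D\theta\le\frac14$, and have squared norm at most $D^2\theta$. Thus the entrywise bounds on $\xi,\xi'$ persist. Each squared norm grows by at most $2D+D^2\theta\le3D$. Both conditions hold for $t+1$.

Furthermore, $(\Delta p)_i\ge D/2$, and $(\Delta q)_j\ge D'/2$ for $j\in\mathcal J$. By the choice of $i$,

$$\|\Delta p\|_W\|\Delta q\|_{W^{-1}}\ge\frac D2\cdot\frac{sD'}2=8n .$$

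With (15), this verifies (14), and Lemma 3 supplies an answer.

After $T$ queries, set $V=X+\mathbb Rp$. Then $X\subseteq V$ and $Y\subseteq V^\perp$, so every answer was correct for $V$. The bounds on $p$ and $q$ follow from the two conditions, since $\frac32\sqrt n\le D$. ∎

Part (ii) of the proposition shows that $\hat v=P_V\hat x$ satisfies, for every $\gamma>0$,

$$\sum_{j=1}^n(\gamma-\hat v_j)_+\ge\sum_{j=1}^n\frac{q_j}{2D'}(\gamma-\hat v_j)\ge\frac{\gamma n}{4D'}. \tag{16}$$

**Proof of Theorem 4(a).** Take $s=1$, $A=P_V$ and $\gamma=B/(4D\sqrt T)$. The rows of a projector have norm at most one. The point $2\gamma p$ has norm at most $B$ and zero loss. By (16),

$$F(\hat x)\ge\frac{\gamma}{4D}=2^{-36}\frac B{T^{5/2}}. \qquad∎$$

**Proof of Theorem 4(b).** Fix $s\in[T]$ and put $B_0=4D\sqrt T\log n$. Let $A$ consist of the $N=3n$ rows of $P_V$, $P_V/B_0$ and $-P_V/B_0$. With $v=P_Vx$,

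$$3nF(x)=2n\log2+Q(v),\qquad Q(v)=\sum_{j=1}^n\Big[\log(1+e^{-v_j})+2\log\cosh\frac{v_j}{2B_0}\Big].$$

The vector $2(\log n)p\in V$ has entries at least $\log n$ and norm at most $B_0$. Since $\log\cosh z\le z^2/2$, its $Q$-value is at most $5/4$. The function $Q$ is coercive, so it has a minimizer $v^*$ on $V$, and $x=v^*$ minimizes $F$.

The function $t\mapsto\log\cosh\sqrt t$ is concave and vanishes at zero, so it is subadditive. Therefore

$$2\log\cosh\frac{\|v^*\|}{2B_0}\le Q(v^*)\le\frac54,$$

which gives $\|v^*\|\le3B_0$.

Next, $\log(1+e^{-v})\ge\frac12(1-v)_+$, so (16) gives $Q(\hat v)\ge n/(8D')\ge256$. It follows that

$$F(\hat x)-\min F\ge\frac1{3n}\Big(\frac n{8D'}-\frac54\Big)\ge\frac1{48D'}=\frac{s}{48\cdot2^{16}\,T}.$$

It remains to choose $s$. Since $n\le2^{27}T^3$, there is a universal constant $C_1$ with $3B_0\le C_1sT^{3/2}\log T$. Take

$$s=\min\Big\{T,\ \Big\lfloor\frac B{C_1T^{3/2}\log T}\Big\rfloor\Big\}.$$

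For small enough $c_0$, the hypothesis $R^{3/2}\log(2R)\le c_0B$ ensures $s\ge1$. The minimizer then has norm at most $B$, and the error is at least $c_0\min\{1,B/(R^{5/2}\log(2R))\}$. ∎
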